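\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\HB}{\textbf{HandoverBandits}}
\allowdisplaybreaks

\title{The cube-root law of non-stationary bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotically optimal instance-dependent regret of the non-stationary bandit problem in which arm $k$ has mean $f_k(t/T)$. For generic smooth means it is
\[
(\kappa+o(1))\sum_m\big(\varsigma_m^4\,T/v_m\big)^{1/3}.
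\]
The sum runs over the changes of best arm, $v_m$ is the speed at which the two means cross, and $\varsigma_m^2$ is the variance of the incoming arm. The universal constant $\kappa$ is the value of a Brownian stopping problem. One algorithm attains this regret knowing only $K$ and $T$, and for Gaussian or Bernoulli rewards no algorithm improves on it outside a null set of perturbations. This is a counterpart of the Lai--Robbins theorem for a best arm that changes. For bounded rewards, the algorithm can be made to keep the minimax rates for H\"older exponents $\alpha\le1$ and for variation budgets, up to logarithms. For polynomial means of known degree we also find the exact regret, in which each arm is charged only the first time it takes the lead.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a multi-armed bandit problem, a learner pulls one of $K$ arms in each of $T$ rounds and sees the reward of that arm only. When the reward distributions are fixed, there are two classical theories of the regret. In the \emph{worst case} it has order $\sqrt{KT}$. On a \emph{fixed instance} it is much smaller, and \citet{LR} identified it exactly: it is $\log T$ times a sum of explicit terms, one for each sub-optimal arm.

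When the means change with time, the first theory is well developed. For means that are constant on $M$ intervals (\textbf{Case a}), the worst-case regret is $\sqrt{KMT}$ up to logarithms \citep{ACFS,GM}. For total variation $V$ it is $(KV)^{1/3}T^{2/3}$ \citep{BGZ}. \citet{MCY} wrote the means as $f_k(t/T)$ and treated three further cases with one algorithm: piecewise polynomial means (\textbf{Case b}), piecewise H\"older means (\textbf{Case c}), and piecewise monotone gaps with a slowly moving optimal mean (\textbf{Case d}). Their algorithm must be told how much the environment changes. Algorithms that need no such information were given by \citet{AGO} for Case a, and in greater generality by \citet{WL}, \citet{SK} and \citet{AGL}. Higher smoothness was studied by \citet{JXKF} and \citet{Suk}. All these worst-case guarantees are of order at least $\sqrt T$.

This paper supplies the second theory. In the model of \citet{MCY} one can fix the functions $f_k$, let $T$ grow, and ask for the exact cost of that instance. Suppose that the best arm changes $M$ times. At the $m$-th change, an arm with variance $\varsigma_m^2$ overtakes the best arm, and the derivatives of their means differ by $v_m>0$. We show that the optimal regret is
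\begin{equation}\label{eq:law}
(\kappa+o(1))\sum_{m=1}^M\Big(\frac{\varsigma_m^4\,T}{v_m}\Big)^{1/3},
\end{equation}
where $\kappa\in(0,\infty)$ is the universal constant defined in \eqref{eq:kappa}. The upper bound is attained without knowing $M$, the slopes, the variances or the smoothness. The lower bound holds even for a learner who knows everything except one real number per change.

The exponent has a simple explanation. To locate a crossing within $N$ rounds, the learner must resolve a gap of $vN/T$. This takes $(\varsigma T/(vN))^2$ pulls of the incoming arm, made while it is still inferior. These pulls fit into $N$ rounds when $N=(\varsigma T/v)^{2/3}$, and the regret is then of order $vN^2/T$. In the three cases above we obtain the following.

\medskip\noindent\textbf{Case b)} For continuous piecewise polynomial means, \eqref{eq:law} holds for almost every choice of intercepts. If the means are known to be polynomials of bounded degree on all of $[0,1]$, the sum is restricted to the changes that bring in an arm that has never been optimal. So even straight lines cost order $T^{1/3}$.

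\medskip\noindent\textbf{Case c)} Formula \eqref{eq:law} holds for generic means of any H\"older smoothness $\alpha>1$, and it does not depend on $\alpha$. For bounded rewards, one algorithm attains it and is also minimax optimal in $T$, up to logarithms, for every $\alpha\le1$.

\medskip\noindent\textbf{Case d)} Regret $O(T^{1/3})$ remains possible when only the gaps are regular and the optimal mean is an arbitrary bounded sequence.

\medskip
The closest earlier result is due to \citet{KG}. For two arms and a known Lipschitz constant, they prove an instance-dependent upper bound. Evaluated at a transversal crossing, it gives $T^{1/3}$ times a power of $\log T$; see also the zooming bounds of \citet{Sli}. Their lower bound concerns the worst case. The gap-dependent bounds of \citet{Suk} need no parameters, but they concern environments with no significant change of best arm. \citet{SWZ} study the trade-off between estimation and regret under linear trends. If time is replaced by i.i.d.\ covariates, a parametric crossing can have bounded regret \citep{GZ}; there the unknown arm can be sampled where it is optimal from the start. To our knowledge, no exact constant, no instance-wise $T^{1/3}$ lower bound, and no parameter-free $O(T^{1/3})$ upper bound were known for crossing means.

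Section~\ref{sec:setting} gives the setting and Section~\ref{sec:alg} the algorithm. The main theorems are in Section~\ref{sec:regret}, and Section~\ref{sec:conse} applies them to the three cases. Section~\ref{sec:disc} discusses the methods and their limits. Proofs are in the appendices.

\section{Setting}\label{sec:setting}

The number of arms $K\ge2$ and the unknown functions $f_1,\dots,f_K:[0,1]\to\R$ are fixed. The budget $T$ is known and tends to infinity. At time $t\in[T]=\{1,\dots,T\}$ the learner pulls an arm $k_t$ and observes $X_{k_t,t}$, where
\[
X_{k,t}=\mu_k(t)+\epsilon_{k,t},\qquad \mu_k(t)=f_k(t/T).
\]

\begin{assumption}[Noise]\label{as:noise}
The $\epsilon_{k,t}$ are independent and centred, and $\E e^{z\epsilon_{k,t}}\le e^{z^2/2}$ for all $z\in\R$. Their variances are $\sigma_k^2(t/T)$, for unknown continuous functions $\sigma_k:[0,1]\to(0,1]$.
\end{assumption}

Two examples will be used for lower bounds. In the \emph{Gaussian model}, the noise is Gaussian and each $\sigma_k$ is constant. In the \emph{Bernoulli model}, the rewards are binary and the $f_k$ are continuous with values in $(0,1)$.

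\medskip\noindent\textbf{Goal: regret minimization.} With gaps $\Delta_k(t)=\max_j\mu_j(t)-\mu_k(t)$, the regret is
\[
R_T(f)=\E\sum_{t=1}^T\Delta_{k_t}(t).
\]

\noindent\textbf{The non-stationary environment.} We call $f$ \emph{regular} if the following holds.

\begin{assumption}[Transversal switches]\label{as:reg}
The $f_k$ are continuous. The optimal arm is unique at every $x\in[0,1]$, except at \emph{switches} $0<x_1<\dots<x_M<1$, where $M\ge0$. At $x_m$ exactly two arms $a_m,b_m$ are optimal. Their means are differentiable at $x_m$, and $v_m=f'_{b_m}(x_m)-f'_{a_m}(x_m)>0$.
\end{assumption}

This is the generic situation; see Proposition~\ref{prop:generic}. Put $\varsigma_m=\sigma_{b_m}(x_m)$ and, for $J\subset[M]$,
\[
\cC_J(f)=\sum_{m\in J}(\varsigma_m^4/v_m)^{1/3},\qquad \cC(f)=\cC_{[M]}(f).
\]
The quality of the linear approximation at the switches is measured by
\[
\omega(r)=\max_{m,\ k\in\{a_m,b_m\}}\ \sup_{0<|x-x_m|\le r}
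\Big\{\Big|\frac{f_k(x)-f_k(x_m)}{x-x_m}-f_k'(x_m)\Big|+|\sigma_k(x)-\sigma_k(x_m)|\Big\},
\]
with $\omega=0$ if $M=0$. The assumptions give $\omega(r)\to0$ as $r\to0$.

\medskip\noindent\textbf{The universal constant.} Under $\PP_\xi$, let $S_r=\xi r+W_r$, where $W$ is a standard Brownian motion. For $\tau\in[0,\infty]$ define
\[
\ell(\xi,\tau)=\xi_+-(\xi-\tau)\one\{\tau<\infty\}
=\begin{cases}\xi_-+\tau,&\tau<\infty,\\ \xi_+,&\tau=\infty.\end{cases}
\]
Taking the infimum over all stopping times of $S$, possibly infinite, we set
\begin{equation}\label{eq:kappa}
\kappa=\inf_\tau\int_\R\E_\xi\,\ell(\xi,\tau)\,d\xi .
\end{equation}
Appendix~\ref{app:stop} shows that $0<\kappa<\infty$, and that a finite recursion approximates $\kappa$ to any accuracy.

\section{Algorithm}\label{sec:alg}

Our algorithm, \HB, is deterministic. It checks all arms at rare \emph{surveys} and otherwise pulls the arm that looks best. When another arm comes close, it runs a \emph{handover}. It uses an integer $L\ge4$, with default value $L_T=4+\lceil\log\log T\rceil$.

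\paragraph{The problem near one switch.} We first explain why \eqref{eq:kappa} appears. After rescaling, the outgoing arm $a$ leads the incoming arm $b$ by $\theta-u$ at time $u$. Pulling $b$ for a total time $r$ reveals a Brownian motion with drift $\theta$ up to time $r$. Index the pulls of $a$ by the time $s$ already spent on $a$, and let $\rho_s$ be the time spent on $b$ before pull $s$. Set $\rho_s=\infty$ if that pull never happens. Pull $s$ occurs at time $s+\rho_s$, so the regret is
\begin{equation}\label{eq:decomp}
\int\big[(\theta-u)_+-(\theta-u)\one\{a\text{ is pulled at }u\}\big]\,du=\int\ell(\theta-s,\rho_s)\,ds .
\end{equation}
Each $\rho_s$ is a stopping time, so averaging over $\theta$ leads to \eqref{eq:kappa}. Conversely, threshold rules for \eqref{eq:kappa} give stopping times that increase with $s$. One sampling strategy can therefore realise all of them at once.

\paragraph{Computation of the thresholds.} Put $\lambda=L^{-3/2}$ and $Q=L^2$. Throughout, $Z$ is standard normal. Starting from $U_Q=0$, define backwards
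\begin{equation}\label{eq:dp}
V_i(x)=\max\{x-(i-1)\lambda,\ U_i(x)\},\qquad
U_{i}(x)=\E V_{i+1}\Big(x+\frac{Z}{\sqrt{i(i+1)\lambda}}\Big).
\end{equation}
The thresholds are $z_i=\min\{x:x-(i-1)\lambda\ge U_i(x)\}$ for $i\in[Q]$. They depend only on $L$.

\paragraph{Estimation of the gaps and slopes.} Put $g=1/\log T$ and $n=\lceil\log^6T\rceil$. A survey pulls each arm $n$ times in a row and records the empirical means $\hat\mu_k$ and standard deviations $\hat\sigma_k$. Its \emph{leader} $a$ and \emph{runner-up} $b$ have the two largest empirical means. Its \emph{margin} is $\hat\mu_a-\hat\mu_b$.

Suppose that the survey started at time $t''$ has margin at most $g$. Let $t'$ be the starting time of the latest earlier survey with margin above $2g$. For the leader $a$ and runner-up $b$ at time $t''$, set
\[
\hat\beta_k=\frac{\hat\mu_k(t'')-\hat\mu_k(t')}{t''-t'}\quad(k=a,b),\qquad
\hat\beta=\hat\beta_b-\hat\beta_a,\qquad \hat\sigma=\hat\sigma_b(t'').
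\]
The survey \emph{triggers} a handover if $t'$ exists and $\hat\beta,\hat\sigma>0$. The handover uses the time unit $N$, the reward unit $w$ and the detrended rewards $Y_{k,t}$ given by
\[
N=(\hat\sigma/\hat\beta)^{2/3},\qquad w=\hat\beta N=\hat\sigma/\sqrt N,\qquad
Y_{k,t}=(X_{k,t}-\hat\beta_kt)/w .
\]

\begin{algorithm}[htbp]
\caption{\HB}\label{alg:main}
Repeat until the budget is exhausted:
\begin{enumerate}
\item Run a survey.
\item If it triggers a handover, run Algorithm~\ref{alg:hand} until round $t''+4(t''-t')$. Otherwise pull the leader for $\lceil g^2T\rceil$ rounds.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{Handover from $a$ to $b$}\label{alg:hand}
Times are read on the clock $u=t/N$. Durations are rounded up to whole rounds.
\begin{enumerate}
\item \textbf{Approach.} Set $d=(t''-t')/N$. While $d\ge2L$, run the following \emph{stage}.
\begin{itemize}
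\item Pull $a$ and then $b$, each for time $d^{-3/2}$. Let $\hat\theta$ be the average of these $Y_{a,t}$ minus the average of these $Y_{b,t}$.
\item Pull $a$ until the clock is at least $\hat\theta-d/2$, but for time at most $d$. Then halve $d$.
\end{itemize}
\item \textbf{Calibration.} Pull $a$ for time $L/2$. Let $\bar Y_a$ be the average of these $Y_{a,t}$, and let $u_0$ be the clock afterwards.
\item \textbf{Test.} Set $s_0=0$. For $i=1,\dots,Q$:
\begin{itemize}
\item Pull $b$ for time $\lambda$; this is \emph{batch} $i$. Let $\bar Y_{b,i}$ be the average of $Y_{b,t}$ over batches $1,\dots,i$, and put $\hat\vartheta_i=\bar Y_a-\bar Y_{b,i}-u_0$.
\item Set $s_i=\max\{s_{i-1},\min\{\hat\vartheta_i-z_i,2L\}\}$ and pull $a$ for time $s_i-s_{i-1}$.
\end{itemize}
\item \textbf{Commitment.} Pull $b$ for the rest of the handover.
\end{enumerate}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}

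\begin{theorem}\label{th:up}
Let Assumptions~\ref{as:noise} and~\ref{as:reg} hold, and put $\eta_T=g+\omega(\sqrt g)$, which tends to zero. There is a constant $C$, depending on the instance, such that for all large $T$ and all integers $4\le L\le\log T$, \HB\ satisfies
\[
R_T(f)\le\big(\kappa\,\cC(f)+CL^{-1/2}+CL^2\eta_T\big)\,T^{1/3}.
\]
In particular, if $\omega(r)=O(r^\delta)$ for some $\delta>0$, the default choice $L=L_T$ gives
\begin{equation}\label{eq:exact}
\limsup_{T\to\infty}T^{-1/3}R_T(f)\le\kappa\,\cC(f).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:up}. In the Gaussian and Bernoulli models, \eqref{eq:exact} applies whenever the derivatives $f_k'$ are H\"older continuous near the switches. With no rate on $\omega$, a large fixed $L$ comes arbitrarily close to the same constant.

\paragraph{Optimality.} A learner who guesses $f$ has no regret on $f$, so a lower bound must involve nearby instances. Let $J\subset[M]$. Call $C^1$ functions $\phi_m:[0,1]\to[0,1]$, $m\in J$, \emph{admissible} if $\phi_m=1$ near $x_m$, and arm $b_m$ is sub-optimal at every point $x<x_m$ of the closed support of $\phi_m$. For $c\in\R^J$ put
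\[
f^c_k=f_k+\sum_{m\in J:\ b_m=k}c_m\phi_m .
\]

\begin{theorem}\label{th:low}
Consider the Gaussian or the Bernoulli model. Let $f$ be regular and $(\phi_m)_{m\in J}$ admissible. The following hold for every sequence of algorithms, possibly randomised, even if they know $f$, the $\phi_m$ and the noise model.
\begin{enumerate}
\item[(i)] $\displaystyle\lim_{A\to\infty}\ \liminf_{T\to\infty}\ \sup_{\|c\|_\infty\le AT^{-1/3}}T^{-1/3}R_T(f^c)\ge\kappa\,\cC_J(f)$.
\item[(ii)] Suppose that the $f_k$ are $C^1$ near the switches. For all $c$ in a neighbourhood of $0$, $f^c$ is regular and has the same sequence of optimal arms as $f$. For Lebesgue-almost every such $c$,
\[
\limsup_{T\to\infty}T^{-1/3}R_T(f^c)\ge\kappa\,\cC_J(f^c).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:low}. Smooth bumps with small supports are admissible for $J=[M]$. With this choice and a regular $C^2$ instance, \HB\ satisfies \eqref{eq:exact} on $f^c$ for every small $c$. By (ii), any other algorithm improves on this bound only for a null set of $c$. This is the sense in which \eqref{eq:law} is the optimal regret.

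\paragraph{Irregular instances.} The exact constant can be combined with a guarantee for all environments. Below, $\tilde O$ hides powers of $\log T$ and factors depending on $K$.

\begin{theorem}\label{th:safe}
Suppose that the rewards are independent and lie in $[0,1]$. There is a randomised version of \HB, with no further parameter, for which Theorem~\ref{th:up} remains true and which has the following property. Let the means $\mu_k(t)$ be arbitrary. If $[T]$ can be cut into $P$ intervals, each having an arm whose gap is at most $B^*$ throughout that interval, then the regret is
\[
\tilde O\big(T^{2/3}+\sqrt{PT}+B^*T\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:safe}. The term $T^{2/3}$ is necessary, by the argument of \citet{GM}. Consider an algorithm with regret $O(T^{1/3})$ on a regular Bernoulli instance. There is a block of order $T^{2/3}$ rounds in which, with probability at least $1/2$, it never pulls a given clearly sub-optimal arm. Raising that arm on this block causes regret of order $T^{2/3}$.

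\section{Consequences in several models}\label{sec:conse}

For $c\in\R^K$ write $f+c=(f_k+c_k)_k$. In the Bernoulli model, only instances with values in $(0,1)$ are considered. The results of this section are proved in Appendix~\ref{app:cor}.

\begin{proposition}\label{prop:generic}
Let the $f_k$ be absolutely continuous and let $F\subset[0,1]$ be finite. For almost every $c$, the instance $f+c$ is regular and has no switch in $F$.
\end{proposition}

\subsection{Case b: Polynomial expected rewards}

For regular $f$, let $J_1=\{m:b_m\notin\{a_1,\dots,a_m\}\}$. These are the switches at which an arm becomes optimal for the first time.

\begin{corollary}[Polynomial means]\label{cor:b}
Consider the Gaussian or the Bernoulli model.
\begin{enumerate}
\item[(i)] If the $f_k$ are continuous and piecewise polynomial, then \HB\ with $L=L_T$ satisfies \eqref{eq:exact} on $f+c$ for almost every $c$.
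\item[(ii)] Fix $\gamma^*\ge1$ and consider $K$-tuples of polynomials of degree at most $\gamma^*$. There is an algorithm with $\limsup_TT^{-1/3}R_T(f)\le\kappa\,\cC_{J_1}(f)$ for every regular tuple. Every algorithm has $\limsup_TT^{-1/3}R_T(f)\ge\kappa\,\cC_{J_1}(f)$ for almost every tuple.
\end{enumerate}
\end{corollary}

\begin{remark}
Admissible bumps can be piecewise cubic. Hence the constant in (i) is optimal for a learner who does not know the degrees or the number of pieces.
\end{remark}

\subsection{Case c: Smooth expected rewards}

\begin{corollary}[Smooth means]\label{cor:c}
In the Bernoulli model, the algorithm of Theorem~\ref{th:safe} with $L=L_T$ satisfies \eqref{eq:exact} on $f+c$ for almost every $c$, whenever the $f_k$ have H\"older continuous derivatives. For any independent rewards in $[0,1]$, the same algorithm has regret
\begin{enumerate}
\item[(i)] $\tilde O\big(\sqrt{M^*T}+T^{\frac{\alpha+1}{2\alpha+1}}\big)$ if each $f_k$ is $\alpha$-H\"older with constant $1$ on each of $M^*$ intervals partitioning $[0,1]$, where $\alpha\le1$;
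\item[(ii)] $\tilde O\big((1+V)^{1/3}T^{2/3}\big)$, where $V=\sum_t\max_k|\mu_k(t+1)-\mu_k(t)|$.
\end{enumerate}
\end{corollary}

\begin{remark}
The exponents of $T$ in (i) and (ii) are minimax optimal \citep{Suk,BGZ}. For any fixed Lipschitz means, Proposition~\ref{prop:generic} and Theorem~\ref{th:up} with fixed $L$ give regret $O(T^{1/3})$ for almost every $c$, although the minimax rate is $T^{2/3}$.
\end{remark}

\subsection{Case d: Regular gaps and an arbitrary optimal mean}

\begin{corollary}[Assumptions on the gaps only]\label{cor:d}
Let the rewards be independent and in $[0,1]$, with means $\nu_T(t)+f_k(t/T)$ for an arbitrary deterministic sequence $\nu_T$. Let $f$ satisfy Assumption~\ref{as:reg}, with differentiability required only of $f_{b_m}-f_{a_m}$. A randomised algorithm that knows only $K$ and $T$ has regret $O(T^{1/3})$, uniformly in $\nu_T$.
\end{corollary}

\begin{remark}
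The bound of \citet{MCY} for this case has a term of order $\sqrt T$, and a term equal to $T$ times the short-range variation of the optimal mean. For continuous gaps with transversal switches, neither is needed. If $M\ge1$, the order $T^{1/3}$ is optimal by Theorem~\ref{th:low}.
\end{remark}

\section{Discussion}\label{sec:disc}

\paragraph{Origin of the methods.} Brownian stopping problems for one-armed bandits go back to \citet{CR}. Identity \eqref{eq:decomp} is an instance of the link between monotone control and optimal stopping found by \citet{BC} and \citet{KS}. The two forms of Theorem~\ref{th:low} follow the local asymptotic minimax theorem and Le Cam's theorem on superefficiency; see \citet{vdV}. The approach phase resembles the multistage change point estimators of \citet{LBM}. The random checks behind Theorem~\ref{th:safe} adapt the replays of \citet{AGO} and \citet{WL}. The new points are that a crossing of means is a monotone control problem, and that all the information needed to apply its solution can be acquired at negligible cost.

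\paragraph{Limits of the results.} The theorems are asymptotic, with $K$ and $f$ fixed, and the tuning is not designed for small budgets. We have no closed form for $\kappa$. Jumps, including those of Case a, and tangential contacts are covered only by Theorem~\ref{th:safe}. In Corollary~\ref{cor:d} we obtain the order but not the constant. There the two arms must be sampled together, so the information is no longer a function of the time spent on the incoming arm.

\appendix

\section{The stopping problem}\label{app:stop}

\subsection{A small head start has little value}

For $\lambda\in(0,1]$ and $H=2\lambda^{-2/3}$, let
\[
\kappa_\lambda=\inf\Big\{\int_{-H}^H\E_\xi\ell(\xi,\tau)\,d\xi:\ \tau\ge0,\ \lambda+\tau\text{ is a stopping time of }S\Big\}.
\]
Allowing independent randomisation does not lower $\kappa_\lambda$, by Tonelli's theorem.

\begin{proposition}\label{prop:head}
For an absolute constant $C$, we have $\kappa\le\kappa_\lambda+C\lambda^{1/3}$. Moreover $0<\kappa<\infty$.
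\end{proposition}

\begin{proof}
Take $\tau$ as in the definition of $\kappa_\lambda$. Replacing values above $H$ by $\infty$ does not increase the loss for $|\xi|\le H$, so assume $\tau\in[0,H]\cup\{\infty\}$. Put $r_j=2^{-j}\lambda$ and $A_j=S_{r_j}/r_j$ for $j\ge0$. By the Borel--Cantelli lemma, $A_j\ge r_j^{-2/3}$ for only finitely many $j$, almost surely. Define a stopping time $\tilde\tau$ by three cases.
\begin{enumerate}
\item If $A_j\ge r_j^{-2/3}$ for some $j$, stop at the smallest such $r_j$.
\item Otherwise, if $A_0\le-\lambda^{-2/3}$, never stop.
\item Otherwise, set $\tilde\tau=\lambda+\tau$.
\end{enumerate}
We have
\[
\int\xi_-\,\PP_\xi(A_j\ge r_j^{-2/3})\,d\xi=\frac1{2r_j}\E(Z-r_j^{-1/6})_+^2\le Cr_j^{1/3}.
\]
By symmetry, the bound for $j=0$ also covers the loss in case 2. Stopping at $r_j$ in case 1 requires $A_j\ge r_j^{-2/3}$ and $A_{j+1}<r_{j+1}^{-2/3}$. Given $W$, this confines $\xi$ to an interval, whose expected length is at most
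\[
r_{j+1}^{-2/3}+\E|W_{r_j}/r_j-W_{r_{j+1}}/r_{j+1}|\le Cr_j^{-2/3}.
\]
The integrated delay cost at $r_j$ is therefore at most $Cr_j^{1/3}$. Summing over $j$, cases 1 and 2 contribute at most $C\lambda^{1/3}$.

In case 3, the range $|\xi|\le H$ contributes at most $\int_{-H}^H\E_\xi\ell(\xi,\tau)\,d\xi+2H\lambda$, and $2H\lambda=4\lambda^{1/3}$. For $|\xi|>H$, the loss is at most $3|\xi|$, and case 3 requires $|W_\lambda|/\lambda\ge|\xi|/2$. This range contributes at most
\[
\int_{|\xi|>H}6|\xi|e^{-\lambda\xi^2/8}\,d\xi=48\lambda^{-1}e^{-\lambda^{-1/3}/2}\le C\lambda^{1/3}.
\]
This proves the inequality. Since $\tau=\infty$ gives $\kappa_1\le2$, the constant $\kappa$ is finite.

Finally, $\ell(\xi,\tau)\ge\xi_-\one\{\tau\le1\}+\min(\xi_+,1)\one\{\tau>1\}$. For a stopping time $\tau$ and $\xi>0$, the Neyman--Pearson lemma gives $\PP_{-\xi}(\tau\le1)+\PP_\xi(\tau>1)\ge2\PP(Z>\xi)$. Hence $\kappa\ge2\int_0^\infty\min(\xi,1)\PP(Z>\xi)\,d\xi>0$.
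\end{proof}

\subsection{The thresholds are nearly optimal}

Now let $\lambda=L^{-3/2}$ and $Q=L^2$.

\begin{proposition}\label{prop:thr}
The thresholds $z_i$ are well defined. Put $E_i=W_{i\lambda}/(i\lambda)$ and $\bar s_i=\max_{j\le i}(E_j-z_j)$. Then
\[
\kappa^{(L)}:=\E\Big[\tfrac12\bar s_Q^2+\lambda\sum_{i=2}^Q(i-1)(\bar s_i-\bar s_{i-1})\Big]
\]
satisfies $\kappa-CL^{-1/2}\le\kappa^{(L)}\le\kappa+\tfrac12L^{-1/2}$.
\end{proposition}

\begin{proof}
By backward induction, $U_i$ and $V_i$ are non-negative and $1$-Lipschitz. Thus $x-U_i(x)$ is continuous and non-decreasing, and tends to $-\infty$ as $x\to-\infty$. If $V_{i+1}(x)=x-i\lambda$ for large $x$, then $U_i(x)=x-i\lambda+o(1)$ as $x\to\infty$, so $V_i(x)=x-(i-1)\lambda$ for large $x$. Hence the set defining $z_i$ is a half-line $[z_i,\infty)$.

For a stopping index $\nu\in[Q]\cup\{\infty\}$ based on observing $S$ up to the times $i\lambda$, put
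\[
\Phi(\nu)=\int\E_\xi\ell\big(\xi,(\nu-1)\lambda\big)\,d\xi .
\]
Let $G_i=S_{i\lambda}/(i\lambda)=\xi+E_i$. For fixed $W$, change the variable of integration from $\xi$ to $G_1$. Given $G_1=x$, we have $G_i=x+E_i-E_1$ and $\xi=G_Q-E_Q$. The increments $E_{i+1}-E_i$, the variable $E_Q$, and the Brownian bridges between grid points are independent and centred. The $i$-th increment has variance $1/(i(i+1)\lambda)$. The path of $S$ up to $i\lambda$ is a function of $G_1,\dots,G_i$ and the first $i$ bridges. So the conditional mean of $\xi$ given this path is $G_i$.

Minimising the loss given $G_1=x$ therefore means maximising $\E[(G_\nu-(\nu-1)\lambda)\one\{\nu<\infty\}]$. Recursion \eqref{eq:dp} is the backward induction for this problem. Hence $\nu^*=\min\{i:G_i\ge z_i\}$ minimises $\Phi$. We have $\nu^*\le i$ exactly when $\xi\ge-\bar s_i$. Integrating over $\xi$ for fixed $W$ gives $\Phi(\nu^*)=\kappa^{(L)}$. In particular $\kappa^{(L)}\ge\kappa_\lambda\ge\kappa-CL^{-1/2}$.

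For the upper bound, take any stopping time $\tau$ and put $h=Q\lambda=L^{1/2}$. If $\tau\le h$, let $\nu=\max\{1,\lceil\tau/\lambda\rceil\}$. Then $(\nu-1)\lambda\le\tau$, so the loss does not increase. If $\tau>h$, let $\nu=Q$ when $G_Q\ge h$, and $\nu=\infty$ otherwise. In this case $\ell(\xi,\tau)\ge\xi_+-(\xi-h)_+$, so the loss increases by at most
\[
(\xi-h)_+-(\xi-h)\one\{\xi-h\ge-E_Q\}.
\]
This is non-negative and has integral $E_Q^2/2$ over $\xi$. Since $\E E_Q^2=1/h$, the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{th:up}}\label{app:up}

We first show that the surveys start one accurate handover before each switch. We then bound the regret of the approach and of the test. Write $\eta=\eta_T\ge g$. Throughout, $T$ is large. Constants may depend on the instance, but not on $T$ or $L$.

\subsection{The large probability event}

Let $\mathcal E$ be the event that, for every arm and every $n$ consecutive rounds, the averages of $\epsilon_{k,t}$ and of $\epsilon_{k,t}^2-\E\epsilon_{k,t}^2$ are at most $g^2$ in absolute value. Bernstein's inequality for sub-exponential variables gives
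\[
\PP(\mathcal E^c)\le4KTe^{-cng^4}\le4KTe^{-c\log^2T}\le T^{-2}.
\]

\subsection{No spurious handover}

\begin{proposition}\label{prop:survey}
On $\mathcal E$, there are exactly $M$ handovers, and an optimal arm is pulled in every round outside surveys and handovers. The $m$-th handover has $a=a_m$ and $b=b_m$, and
\begin{equation}\label{eq:start}
\begin{gathered}
x_mT-t''=\frac{gT}{v_m}(1+O(\eta)),\qquad t''-t'=\frac{gT}{v_m}(1+O(\eta)),\\
T\hat\beta_k=f'_k(x_m)+O(\eta)\quad(k=a,b),\qquad\hat\sigma=\varsigma_m+O(\eta).
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
Choose $r>0$ such that the intervals $[x_m-2r,x_m+2r]$ are disjoint subsets of $(0,1)$, the arms $a_m,b_m$ strictly beat all others on the $m$-th interval, and $\omega(2r)\le\min_mv_m/8$. On $\mathcal E$, a survey at time $t$ gives $\hat\mu_k=f_k(t/T)+o(1)$, uniformly in $t$. At distance at least $r$ from the switches, the best arm leads by a constant. A survey there has margin above $2g$, and its leader stays optimal until the next survey.

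Now consider a survey at time $(x_m-y)T$ with $|y|\le r$. Its two best arms are $a_m$ and $b_m$. It lasts $Kn\le g^2T/2$ rounds, so for these two arms
\begin{equation}\label{eq:survey}
|\hat\mu_k-f_k(x_m)+f'_k(x_m)y|\le\omega(|y|+g^2)\,|y|+Cg^2 .
\end{equation}
If $v_m|y|>4g$, the leader is correct and the margin is at least $3g-Cg^2>2g$. If $v_m|y|\le4g$, the right side of \eqref{eq:survey} is $O(\eta g)$, so
\[
\hat\mu_{a_m}-\hat\mu_{b_m}=v_my+O(\eta g).
\]
Until a handover starts, successive surveys lower $y$ by at most $2g^2\le2\eta g$. So the first survey with margin at most $g$ has $v_my=g+O(\eta g)$. The last earlier survey with margin above $2g$ has $v_my=2g+O(\eta g)$. Together with \eqref{eq:survey}, this proves the first three estimates.

During the survey at $t''$, the mean of $b_m$ varies by $O(g)$, and its variances are $\varsigma_m^2+O(\eta)$. This gives the fourth estimate, and a handover is triggered. It ends at $v_my=-3g+O(\eta g)$. All later surveys in this neighbourhood have leader $b_m$ and margin above $2g$. Induction on $m$ completes the proof.
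\end{proof}

\subsection{Low regret during the approach}\label{app:approach}

Fix $m$. Condition on the history at the start of the $m$-th handover, and assume that this history satisfies $a=a_m$, $b=b_m$ and \eqref{eq:start}. We do not condition on $\mathcal E$, so the future noise keeps its law. We have $N\asymp T^{2/3}$ and
\begin{equation}\label{eq:unit}
Nw=\hat\sigma^{4/3}\hat\beta^{-1/3}=(\varsigma_m^4T/v_m)^{1/3}(1+O(\eta)).
\end{equation}
We measure regret in units of $Nw$.

Let $\theta=x_mT/N$ and $\chi_k=(f_k(x_m)-\hat\beta_kx_mT)/w$. Then $\chi_a-\chi_b=\theta$. The handover lies within $O(gT)$ rounds of $x_mT$. So, at clock time $u=t/N$ and for $k=a,b$,
\begin{equation}\label{eq:local}
Y_{k,t}=\chi_k+O(\eta|u-\theta|)+\epsilon_{k,t}/w,\qquad
\mu_a(t)-\mu_b(t)=w(\theta-u)(1+O(\eta)).
\end{equation}

Call the clock \emph{well placed} for $d$ if $\theta-u\in[3d/4,5d/4]$. This holds initially by \eqref{eq:start}. Consider a stage that starts well placed, with $d\ge2L\ge8$. Its sampling takes time at most $2d^{-3/2}+2/N\le d/32$. By \eqref{eq:local}, $\hat\theta-\theta$ is the sum of a bias $O(\eta d)$ and a sub-Gaussian variable with variance proxy $2d^{3/2}/\hat\sigma^2$.

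Say that the stage \emph{fails} if this variable exceeds $d/16$ in absolute value. This has conditional probability at most $2e^{-c\sqrt d}$. If the stage does not fail, then $|\hat\theta-\theta|\le3d/32$. The required wait then lies in $[d/8,27d/32]$, and afterwards
\[
|\theta-u-d/2|\le3d/32+1/N\le d/8 .
\]
So the clock is well placed for $d/2$. Such a stage lies entirely before the crossing. Only its pulls of $b$ cause regret, and they cost at most $C(d^{-1/2}+d/N)$.

Whatever the observations, the time from the start of a stage with value $d$ to the commitment is at most $2d+d/16+3L+o(1)\le4d$. The initial value $d_0\asymp gT^{1/3}$ is much larger than $L$, so for the first stage this time is below $3d_0$. Thus the commitment precedes the end of the handover.

Suppose the first failure occurs at value $d$. Within time $4d$ of the start of that stage, both the crossing and the commitment have occurred, and no regret is incurred afterwards. The regret from that stage onwards is therefore at most $Cd^2$. The values of $d$ form a geometric sequence above $2L$. Hence the successful stages, together with everything from a first failure onwards, have expected regret at most
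\begin{equation}\label{eq:approach}
C\sum_d\big(d^{-1/2}+d/N+d^2e^{-c\sqrt d}\big)\le C(L^{-1/2}+\eta).
\end{equation}

\subsection{Regret of the test}

Condition further on the history at the end of an approach with no failure. The clock is then well placed for some $d\in[L,2L)$. The quantity $\vartheta=\theta-u_0$ is determined by this history and lies in $[0,2L]$. In particular the calibration causes no regret.

\medskip\noindent\textbf{Step 1: the regret as a function of the estimates.} Ignore rounding for a moment. For $s\in(s_{i-1},s_i)$, the test has spent time $s$ on arm $a$ at clock time $u_0+s+i\lambda$. If the gap were exactly $w(\theta-u)$, the regret of the test and the commitment would be
\[
\frac{\vartheta^2}2-\sum_{i=1}^Q\int_{s_{i-1}}^{s_i}(\vartheta-s-i\lambda)\,ds
=\frac12(\vartheta-s_Q)^2+\lambda\sum_{i=1}^Qi(s_i-s_{i-1})=:\Psi(\hat\vartheta_1,\dots,\hat\vartheta_Q).
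\]
Here $s_i=\Pi(\max_{j\le i}(\hat\vartheta_j-z_j))$, where $\Pi$ is the projection on $[0,2L]$. Since $\sum_ii(s_i-s_{i-1})=Qs_Q-\sum_{i<Q}s_i$, the function $\Psi$ is bounded by $4L^2$ and is $4L$-Lipschitz for the supremum norm.

Rounding moves each of the $2Q$ changes of arm by at most $2Q/N$. It changes the regret by $O(Q^2L/N)=O(\eta)$. By \eqref{eq:local}, the true regret is at most $\Psi(\hat\vartheta)+CL^2\eta$.

\medskip\noindent\textbf{Step 2: Gaussian approximation.} By \eqref{eq:local},
\[
\hat\vartheta_i=\vartheta+\zeta+\frac1i\sum_{j\le i}e_j+O(L\eta).
\]
Here $\zeta$ is the average of $\epsilon_{a,t}/w$ over the calibration, and $e_j$ is the average of $-\epsilon_{b,t}/w$ over batch $j$. We have $\E\zeta=0$ and $\E\zeta^2\le2/(\hat\sigma^2L)$.

We use the mean central limit theorem \citep{Gol}: if $\epsilon_i$ are independent and centred, with total variance $s^2$, then the $1$-Wasserstein distance between $\sum_i\epsilon_i/s$ and $Z$ is at most $\sum_i\E|\epsilon_i|^3/s^3$.

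Given the past, the $\lceil\lambda N\rceil$ rounds of batch $j$ are fixed. Their noise variables are independent, with bounded third moments and variances $\hat\sigma^2(1+O(\eta))$. As $w^2N=\hat\sigma^2$, the conditional variance of $e_j$ is $\lambda^{-1}(1+O(\eta))$. On an enlarged probability space, successive conditional quantile couplings give standard normal variables $Z_j$, each independent of the past, with
\[
\E|e_j-\lambda^{-1/2}Z_j|\le C\lambda^{-1/2}\big(\eta+(\lambda N)^{-1/2}\big)\le CL^{3/4}\eta .
\]
The vector $E_i=i^{-1}\lambda^{-1/2}\sum_{j\le i}Z_j$ has the law in Proposition~\ref{prop:thr} and is independent of $\zeta$. Moreover,
\[
\E\max_i|\hat\vartheta_i-\vartheta-\zeta-E_i|\le CL\eta+CL^{3/4}\eta\sum_{j\le Q}j^{-1}\le CL\eta .
\]
Replacing $\hat\vartheta_i$ by $\vartheta+\zeta+E_i$ therefore changes $\E\Psi$ by at most $CL^2\eta$.

\medskip\noindent\textbf{Step 3: the Gaussian value.} After this replacement, $s_i=\Pi(\vartheta+\zeta+\bar s_i)$. The map $\Pi$ is monotone and $1$-Lipschitz, and it fixes $\vartheta$. Hence
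\[
\Psi\le\frac12(\zeta+\bar s_Q)^2+\lambda\sum_{i=2}^Q(i-1)(\bar s_i-\bar s_{i-1})+2L\lambda .
\]
The right side has expectation $\kappa^{(L)}+\frac12\E\zeta^2+2L^{-1/2}\le\kappa+CL^{-1/2}$.

\subsection{Completion}

Adding \eqref{eq:approach}, a handover that starts as in Proposition~\ref{prop:survey} has conditional expected regret at most $Nw(\kappa+CL^{-1/2}+CL^2\eta)$. On $\mathcal E$, all $M$ handovers start in this way, and the surveys cost $O(ng^{-2})=O(\log^8T)$. The event $\mathcal E^c$ contributes $O(1/T)$. Since gaps are non-negative, we may add these bounds. Equation \eqref{eq:unit} then gives the first claim. If $\omega(r)=O(r^\delta)$, then $L_T^2\eta_T\to0$, which gives \eqref{eq:exact}. \qed

\section{Proof of Theorem~\ref{th:low}}\label{app:low}

Assume $J\neq\emptyset$. Fix $\lambda\in(0,1]$, $H=2\lambda^{-2/3}$ and $A>H$. Put
\[
N_m=(\varsigma_mT/v_m)^{2/3},\qquad w_m=v_mN_m/T=\varsigma_m/\sqrt{N_m},
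\]
so that $\sum_{m\in J}N_mw_m=\cC_J(f)T^{1/3}$. For $h\in[-A,A]^J$, consider the instance $f^c$ with $c_m=-w_mh_m$. We construct random variables $\Lambda_m\in[0,8A^2]$ such that, uniformly in $h$,
\begin{gather}
R_T(f^c)\ge\sum_{m\in J}N_mw_m\big(\E_h\Lambda_m-o(1)\big),\label{eq:low1}\\
\frac1{2A}\int_{-A}^A\E_h\Lambda_m\,dh_m\ge(1-H/A)\kappa_\lambda-o(1).\label{eq:low2}
\end{gather}

\subsection{Reduction to a window around each switch}

For $t-x_mT=O(N_m)$, differentiability at $x_m$ gives
\[
f^c_{a_m}(t/T)-f^c_{b_m}(t/T)=w_m(h_m-u+o(1)),\qquad u=(t-x_mT)/N_m-\psi_m .
\]
The offset $\psi_m$ accounts for the other perturbations. It depends only on $(h_{m'})_{m'\ne m}$, and $|\psi_m|\le CA$.

For a large constant $B>A+1$, let \emph{window} $m$ consist of the rounds with $|u|\le B$. Each round occupies clock time $1/N_m$, so the window is an interval $[u_-,u_+]$ with $u_\pm=\pm B+o(1)$. For large $T$ the windows are disjoint. In window $m$, we have $\phi_m=1$, and all other arms are worse than $a_m$ and $b_m$.

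Call a pull of $b_m$ \emph{early} for $m$ if it occurs before window $m$ with $t/T$ in the support of $\phi_m$. By admissibility, compactness and transversality, the gap of $b_m$ under $f$ is at least a constant times $x_m-t/T$ at such times. The perturbation changes gaps by at most $CAT^{-1/3}$. So, once $B/A$ is large enough, each early pull costs at least $c_0Bw_m$, where $c_0>0$ does not depend on $B$.

Let $\lambda'\in(0,\lambda]$ be the constant specified below; it does not depend on $B$. Choose $B$ so large that
\begin{equation}\label{eq:B}
c_0B\lambda'\min_{m\in J}N_mw_m\ge8A^2\sum_{m\in J}N_mw_m .
\end{equation}

For $s\in[u_-,u_+]$, consider the first instant at which the time spent in window $m$ on arms other than $b_m$ reaches $s-u_-$. Let $\rho_s$ be the time spent on $b_m$ in the window until then, with $\rho_s=\infty$ if there is no such instant. This instant has clock time $s+\rho_s$. The change of variables in \eqref{eq:decomp} shows that the sum of the gaps incurred in the window is at least
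\[
N_mw_m\Big(\int_{u_-}^{u_+}\ell(h_m-s,\rho_s)\,ds-o(1)\Big).
\]
For $|s|\le A$, put $\tau_s=\rho_s$ if $\rho_s\le2A$ and there are at most $\lambda'N_m$ early pulls for $m$. Otherwise put $\tau_s=\infty$. Define
\[
\Lambda_m=\int_{-A}^A\ell(h_m-s,\tau_s)\,ds\in[0,8A^2].
\]
Note that $\ell(\xi,\rho)\ge\ell(\xi,\infty)$ when $\rho>2A\ge\xi$. So if no $m$ has more than $\lambda'N_m$ early pulls, the windows alone cost at least $\sum_mN_mw_m(\Lambda_m-o(1))$. Otherwise the early pulls cost at least this much, by \eqref{eq:B}. This proves \eqref{eq:low1}.

\subsection{Reduction to the stopping problem}

Fix $m$ and all coordinates of $h$ other than $h_m$. Let $S$ be a Brownian motion with drift $h_m$. Up to the end of window $m$, only the early pulls and the window pulls of $b_m$ have laws that depend on $h_m$. Such a pull has mean $p+c_m\phi$, where $\phi=\phi_m(t/T)$ and $p$ does not depend on $h_m$. We generate these rewards from $S$, and everything else from independent randomness.

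\medskip\noindent\textbf{Gaussian model.} Take $\lambda'=\lambda$. The variables $D_i=-N_mw_m(S_{i/N_m}-S_{(i-1)/N_m})$ are independent with law $\mathcal N(c_m,\varsigma_m^2)$. Give the $i$-th such pull the reward
\[
p+\phi D_i+\varsigma_m\sqrt{1-\phi^2}\,Z_i,
\]
with independent standard normal $Z_i$. This reward has the correct law. To decide whether $\tau_s\le r$, it suffices to run the algorithm until it has used the $D_i$ with $i\le(\lambda+r)N_m$ and asks for another. Thus $\lambda+\tau_s$ is a randomised stopping time of $S$.

\medskip\noindent\textbf{Bernoulli model.} The process $\tilde S_r=-S_{w_m^2r}/w_m$ is a Brownian motion with drift $c_m$. For each such pull, continue $\tilde S$ until it has moved up by $\phi/p$ or down by $\phi/(1-p)$. Return $1$ in the first case and $0$ in the second. If $\phi=0$, use an independent coin. Abandon the construction if the number of early pulls exceeds $\lambda'N_m$, since then all $\tau_s$ are infinite.

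The values $p$ stay away from $0$ and $1$. The exit formulas for Brownian motion give success probability $p+c_m\phi+O(c_m^2)$. The duration has mean $\phi^2/(p(1-p))+o(1)$ and bounded variance. There are $O(N_m)$ such pulls. So the simulated and true histories are at Kullback--Leibler divergence $O(N_mc_m^4)=o(1)$.

On the time scale of $S$, an early pull uses mean time at most $C_1/N_m$. A window pull uses mean time $(1+o(1))/N_m$, because there $p(1-p)\to\varsigma_m^2$. Take $C_1\ge1$ and $\lambda'=\lambda/(2C_1)$. The conditional variances of these times sum to $O(1/N_m)$. By Doob's inequality, with probability $1-o(1)$, the time of $S$ used up to the instant defining $\rho_s$ is at most $\lambda+\rho_s$, for all $s$ with $\tau_s<\infty$. Reset $\tau_s$ to $\infty$ whenever this inequality fails for that $s$. Then $\lambda+\tau_s$ is a randomised stopping time of $S$. As $\Lambda_m$ is bounded, the simulation and the reset change $\E_h\Lambda_m$ by $o(1)$.

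\medskip
In both models, $S_r-sr$ has drift $h_m-s$ and generates the same filtration as $S$. For $|s|\le A-H$, the drift $h_m-s$ covers $[-H,H]$ as $h_m$ ranges over $[-A,A]$. Therefore
\[
\int_{-A}^A\E_h\ell(h_m-s,\tau_s)\,dh_m\ge\kappa_\lambda .
\]
Integrating over $|s|\le A-H$ proves \eqref{eq:low2}.

\subsection{Completion}

Average \eqref{eq:low1} over the cube and use \eqref{eq:low2}. The supremum of $T^{-1/3}R_T(f^c)$ over the cube has lower limit at least $(1-H/A)\kappa_\lambda\cC_J(f)$. Let $A\to\infty$ and then $\lambda\to0$. Proposition~\ref{prop:head} gives (i).

Under the hypothesis of (ii), $f^c_{b_m}-f^c_{a_m}$ has a positive derivative on a fixed neighbourhood of $x_m$, for all small $c$. Outside these neighbourhoods, the optimal arm is unchanged, by compactness. So $f^c$ is regular with the same sequence of optimal arms. The $\phi_m$ remain admissible for $f^c$, and $\cC_J(f^c)$ is continuous in $c$.

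Suppose that the inequality in (ii) fails on a set of positive measure. Then there are $\delta>0$, $T_0$ and a set $F$ of positive measure such that
\[
T^{-1/3}R_T(f^c)\le(\kappa-\delta)\cC_J(f^c)\qquad\text{for all }c\in F,\ T\ge T_0 .
\]
Take a Lebesgue density point $c^0$ of $F$, and apply \eqref{eq:low1} and \eqref{eq:low2} with $f^{c^0}$ in place of $f$. The corresponding boxes of parameters have a fixed shape and shrink to $c^0$. So the fraction of each box outside $F$ tends to zero. Since the $\Lambda_m$ are bounded, we may average over the part inside $F$ at a cost of $o(1)$. This gives $\kappa-\delta\ge(1-H/A)\kappa_\lambda$, which is false for small $\lambda$ and large $A$. \qed

\section{Proof of Theorem~\ref{th:safe}}\label{app:safe}

\subsection{Two known algorithms}

Exp3.P \citep{ACFS}, with $K'$ options, horizon $n'$ and rewards in $[0,1]$, has regret $O(\sqrt{K'n'\log(K'n'/\delta)})$ against every option, with probability at least $1-\delta$. Setting later rewards to zero gives the same bound on any fixed prefix.

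META \citep[Theorem~1]{SK} has expected regret at most $C\log^3T\sum_i\sqrt{K(t_{i+1}-t_i)}$. Here $t_0=1$, and $t_{i+1}$ is the first time at which every arm $k$ has rounds $t_i\le s_1<s_2\le t_{i+1}$ with $\sum_{t=s_1}^{s_2}\Delta_k(t)\ge\sqrt{K(s_2-s_1)}$. The sequence ends with $T+1$.

Take a partition as in Theorem~\ref{th:safe}. All but at most $P$ of the intervals $[t_i,t_{i+1}]$ lie in one piece. For those, the arm of that piece gives $\sqrt K\le2B^*\sqrt{t_{i+1}-t_i}$. By the Cauchy--Schwarz inequality, META has regret $\tilde O(\sqrt{PT}+B^*T)$. The same holds if it is started at any later time.

\subsection{The modified algorithm}

Let $\pi_t$ be the arm proposed by \HB. Call a round \emph{blind} if \HB\ does not use its reward. The other rounds are the surveys, the sampling parts of stages, the calibrations and the batches. Put $\beta=\log T$ and $q=T^{-2/3}/\log^3T$.

Select each dyadic interval $I=\{j2^i+1,\dots,(j+1)2^i\}\subset[T]$ independently with probability $q\sqrt{|I|}$. Attach to $I$ a copy of Exp3.P with horizon $|I|$ and confidence $T^{-5}$. Its $K+1$ options are the $K$ arms and ``pull $\pi_t$''.

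In each blind round, draw a uniform label from $\{*,0,\dots,\lfloor\log_2T\rfloor\}$, a set of size $H=O(\log T)$. If the label is $i$ and the current dyadic interval of length $2^i$ is selected, its copy chooses the arm. In all other rounds, pull $\pi_t$.

Let $G_I$ be the total reward of the copy attached to $I$, minus the total reward in the blind rounds of $I$ with label $*$. Call $I$ \emph{bad} if $G_I>2\beta\sqrt{|I|}$. Raise an \emph{alarm} when a selected interval ends and is bad, or when the number of non-blind rounds exceeds $T^{2/3}\log^2T$. After an alarm, run META until the end.

\subsection{Regret analysis}

Draw the rewards of the non-blind rounds of \HB\ from one table, and all other rewards from an independent table. This does not change the law of the process. The first table determines the sequence $(\pi_t)_{t\le T}$ and the blind rounds, as if there were no alarm. Run all copies of Exp3.P virtually on the second table, selected or not. Then every $G_I$ is defined, and these variables are independent of the selection. Put
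\[
\Gamma(I)=\max_k\sum_{t\in I\text{ blind}}\big(\mu_k(t)-\mu_{\pi_t}(t)\big).
\]
Apply the guarantee of Exp3.P, the Azuma--Hoeffding inequality and a union bound. For large $T$, with probability at least $1-1/T$, the following hold for all $I$.
\begin{enumerate}
\item[(a)] On each prefix of its rounds, the summed means of the arms chosen by the copy fall short of those of $\pi$ by at most $\beta\sqrt{|I|}$.
\item[(b)] $\Gamma(I)/H-\beta\sqrt{|I|}\le G_I\le\sum_{t\in I}\Delta_{\pi_t}(t)+\beta\sqrt{|I|}$.
\end{enumerate}
The complementary event costs at most $1$, so we work on this event. By (a), the selected copies add expected regret at most
\begin{equation}\label{eq:audit}
\sum_Iq\beta|I|\le q\beta HT=O(T^{1/3}/\log T).
\end{equation}

\noindent\textbf{Regular instances.} On $\mathcal E$ there are $O(T^{2/3}\log T)$ non-blind rounds, so their number raises no alarm. By (b), a bad interval has $\beta\sqrt{|I|}\le\sum_{t\in I}\Delta_{\pi_t}(t)$. Each round lies in at most $H$ dyadic intervals. By Theorem~\ref{th:up}, the probability of an alarm is at most
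\[
\frac2T+\frac{qH}\beta\,\E\sum_t\Delta_{\pi_t}(t)=\tilde O(T^{-1/3}).
\]
After an alarm, META costs $\tilde O(\sqrt{(M+1)T})$. So alarms add $\tilde O(T^{1/6})$ to the regret. This term and \eqref{eq:audit} are both $O(\eta_TT^{1/3})$, and Theorem~\ref{th:up} remains true.

\medskip\noindent\textbf{Arbitrary instances.} For every dyadic $I$,
\begin{equation}\label{eq:tree}
\Gamma(I)\le3H\beta\Big(\sqrt{|I|}+\sum_{I'\subset I\text{ bad}}\sqrt{|I'|}\Big).
\end{equation}
This is immediate for singletons, and follows from (b) if $I$ is not bad. If $I$ is bad, it follows by induction, because $\Gamma$ is subadditive over the two halves of $I$ and $2\sqrt{|I|/2}\le2\sqrt{|I|}$.

Let $t^*$ be the round of the alarm, or $T$ if there is none. List the bad intervals by their right endpoints. Those that end before $t^*$ precede the first selected bad interval. In a sequence of independent trials, the expected sum of the success probabilities before the first success is at most $1$. Hence
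\[
\E\sum_{I\subset[1,t^*)\text{ bad}}\sqrt{|I|}\le1/q .
\]
An interval of length $l$ is a disjoint union of dyadic intervals with at most two of each length, so that $\sum\sqrt{|I|}\le7\sqrt l$. Decompose in this way the intersection of each of the $P$ pieces with $[1,t^*)$, and apply \eqref{eq:tree}. The expected regret of $\pi$ on the blind rounds before $t^*$ is at most
\[
B^*T+3H\beta\big(7\sqrt{PT}+1/q\big).
\]
Adding \eqref{eq:audit}, the $\tilde O(T^{2/3})$ non-blind rounds, round $t^*$ and the regret of META completes the proof. \qed

\section{Proofs for Section~\ref{sec:conse}}\label{app:cor}

\subsection{Proof of Proposition~\ref{prop:generic}}

Let $D=f_i-f_j$ with $i\ne j$. For every measurable $A\subset[0,1]$, the area formula for absolutely continuous functions gives
\[
\int_A|D'|=\int\#\{x\in A:D(x)=y\}\,dy .
\]
With $A=[0,1]$, this shows that almost every level is attained finitely often. Now let $A$ consist of $F\cup\{0,1\}$ and the points where $D'$ is zero or some $f_k$ is not differentiable. The left side is then zero, so almost no level is attained on $A$. Apply both facts to the level $c_j-c_i$. Given such $c_i,c_j$, only finitely many values of $c_k$ make a third arm $k$ tie with both $i$ and $j$ somewhere. Fubini's theorem finishes the proof. \qed

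\subsection{Proof of Corollary~\ref{cor:b}, for Case b)}

For (i), apply Proposition~\ref{prop:generic} with $F$ the set of knots. Then $\omega(r)=O(r)$, and Theorem~\ref{th:up} applies.

For the upper bound in (ii), use $L=L_T$ and modify a handover whenever $a$ and $b$ have each been pulled as leader for a block of $\lceil g^2T\rceil$ rounds. On $\mathcal E$, this happens exactly for $m\notin J_1$. Fit a polynomial of degree $\gamma^*$ to each of the two arms by least squares on its first such block. During the handover, pull the arm with the larger fitted mean.

The polynomials of degree at most $\gamma^*$ that are orthonormal for the uniform distribution on a block are $O(g^{-2\gamma^*})$ on $[0,1]$. In this basis, each coefficient error is sub-Gaussian with variance proxy at most $1/(g^2T)$. By a union bound over arms and block positions, with probability at least $1-T^{-2}$ all fits have uniform error at most
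\[
\delta_T=Cg^{-2\gamma^*-1}\sqrt{\log T/T}.
\]
A modified handover then errs only where $|f_a-f_b|\le2\delta_T$, which covers $O(\delta_TT)$ rounds. It costs $O(\delta_T^2T)$, a power of $\log T$. The other handovers are bounded as in Appendix~\ref{app:up}.

For the lower bound, the regular tuples form an open set, which has full measure by Proposition~\ref{prop:generic}. The sequence of optimal arms is locally constant on it. The functions $\phi_m\equiv1$ are admissible for $J=J_1$, and they shift the intercepts of distinct arms. By Theorem~\ref{th:low}(ii), the exceptional set is locally null on every affine slice in these directions. It is measurable, since $R_T$ is continuous in the coefficients. By Fubini's theorem it is null. \qed

\subsection{Proof of Corollary~\ref{cor:c}, for Case c)}

The first statement follows from Proposition~\ref{prop:generic} and Theorems~\ref{th:up} and~\ref{th:safe}. For (i), cut $[0,1]$ into $\lceil T^{1/(2\alpha+1)}\rceil$ equal intervals, and cut again at the at most $KM^*$ breakpoints. The arm that is optimal in the first round of a piece has gap at most $B^*=2T^{-\alpha/(2\alpha+1)}$ on that piece. For (ii), put $B^*=((1+V)/T)^{1/3}$, and start a new piece whenever the variation within the current piece would exceed $B^*/2$. This gives $P\le1+2V/B^*$. In both cases Theorem~\ref{th:safe} gives the claim. \qed

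\subsection{Proof of Corollary~\ref{cor:d}, for Case d)}

Move into $\nu_T$ a continuous function that equals $f_{a_m}$ near each $x_m$. Then $f$ satisfies Assumption~\ref{as:reg} as stated.

Let a survey consist of $Kn$ pulls of uniformly random arms, and put $\hat\mu_k=n^{-1}\sum_tX_{k_t,t}\one\{k_t=k\}$. By Hoeffding's inequality, with probability at least $1-T^{-2}$, every $\hat\mu_k$ is within $g^2$ of the average of $\mu_k$ over its survey. The contribution of $\nu_T$ is common to all arms, so it cancels in the margins and in $\hat\beta$. The proof of Proposition~\ref{prop:survey} thus gives the same conclusions on the handovers, $t'$ and $t''$, together with $T\hat\beta=v_m+o(1)$.

Set $\hat\sigma=1$ and $L=4$. In each stage, sample for time $2d^{-3/2}$ using independent fair signs $e_t$: pull $a$ if $e_t=1$ and $b$ otherwise. Let $\hat\theta$ be the average of $2e_tX_{k_t,t}/w+t/N$. Since $\E[2e_tX_{k_t,t}]=\mu_a(t)-\mu_b(t)$, a well-placed stage has bias $o(d)$ and sub-Gaussian noise with variance proxy $O(d^{3/2})$. The analysis of Appendix~\ref{app:approach} applies and bounds the cost of the approach by $O(Nw)$.

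Commit to $b$ directly after the approach. If no stage has failed, the crossing is then less than $10$ clock units away, so the commitment also costs $O(Nw)$. Since $Nw=O(T^{1/3})$ and the surveys cost $O(\log^8T)$, the result follows. \qed

\end{document}
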